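# Stalling of the alternating scaling algorithm for biproportional rounding: size of the error and complexity of prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating scaling algorithm for the biproportional rounding of a $k\times\ell$ matrix may stall at a nonoptimal dual point. We determine asymptotically how large the marginal error at such a point can be, and we show that the failure is hard to foresee. We consider positive integer matrices, a fixed pervious rounding law, and exact arithmetic. Deciding whether the algorithm reaches an optimum is PSPACE-hard, however the multipliers are selected. It is PSPACE-complete for standard rounding and a house size given in unary, if multipliers are moved as little as possible. If the geometric midpoint of the admissible multipliers is selected, the problem is EXP-hard and hence, unconditionally, has no polynomial time algorithm. The marginal error at a stall never exceeds $k\ell/2$. For every fixed $\varepsilon>0$, both hardness results persist under the promise that the algorithm either succeeds or stalls with an error of at least $(1/2-\varepsilon)k\ell$.

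**Short title:** Stalling of alternating scaling.

**Key words.** Matrix apportionment – Alternating maximization – Nonsmooth dual function – Value iteration – PSPACE-completeness – Exponential time

## 1 Introduction

Let $W=(w_{i,j})$ be a $k\times \ell$ matrix of positive *votes*, and let $r_1,\dots,r_k$ and $c_1,\dots,c_\ell$ be positive integers with a common sum $h$, the *house size*. Throughout we fix a pervious rounding law, that is, signposts $0<s(1)<s(2)<\dots$ with $n-1\le s(n)\le n$.

Gaffke and Pukelsheim (2007), cited below as GP, treat the biproportional rounding of $W$ as a separable convex integer program. We impose the redundant upper bound $h+1$ on each cell and define the *thresholds*
$$\Delta_{i,j}(n)=\log\frac{s(n)}{w_{i,j}}\quad(1\le n\le h+1),\qquad \Delta_{i,j}(0)=-\infty,\qquad \Delta_{i,j}(h+2)=+\infty .$$
Their dual objective then is the concave function
$$G(\alpha,\beta)=\sum_i r_i\alpha_i+\sum_j c_j\beta_j-\sum_{i,j}\sum_{n=1}^{h+1}\big(\alpha_i+\beta_j-\Delta_{i,j}(n)\big)^+ . \tag{1.1}$$
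A matrix $x$ with entries in $\{0,\dots,h+1\}$ is *compatible* with $(\alpha,\beta)$ if $\Delta_{i,j}(x_{i,j})\le\alpha_i+\beta_j\le\Delta_{i,j}(x_{i,j}+1)$ for all $i,j$. The *error* of a dual point is
$$\delta(\alpha,\beta)=\min\Big\{\sum_i|r_i-x_{i,+}|+\sum_j|c_j-x_{+,j}| \;:\; x \text{ compatible with }(\alpha,\beta)\Big\}. \tag{1.2}$$
By Theorem 4.2 of GP, a point maximizes $G$ if and only if its error is zero. The compatible matrices with correct marginals are then the biproportional roundings of $W$.

The *alternating scaling algorithm* starts at $\alpha=0$, $\beta=0$ and repeats *sweeps* of two half-steps: it maximizes $G$ over $\alpha$, and then over $\beta$. A half-step splits into one-dimensional problems, each solved by a compact interval of values. A *rule* selects a value from that interval. Two rules will be singled out.

**Nearest point rule.** The value closest to the current one is selected.

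**Midpoint rule.** The midpoint is selected. For the multipliers $\exp(\alpha_i)$ and $\exp(\beta_j)$ this is the geometric mean of the two extreme choices.

A run *succeeds* if some iterate maximizes $G$. It *comes to rest* if it is eventually constant, and it *stalls* if it comes to rest at a nonoptimal point. All computations are exact.

Example 8.1 of GP is a $5\times5$ instance on which the algorithm stalls. GP nevertheless recommend the method as a heuristic that gives nearly optimal points, from which their dual algorithm can finish the job. This raises two questions. How near to optimal is a stalling point? And can the failures be described by an efficiently checkable criterion?

We answer the first question in terms of the error (1.2). At a stall it is at most $\min\{k\ell/2,\,2h\}$, and both constants are best possible under every rule.

Our main results concern the second question. Deciding success is PSPACE-hard under every rule. Under the midpoint rule it is EXP-hard, so that no polynomial time criterion exists. Both results hold even if every failure is promised to have an error within a factor $1-\varepsilon$ of the upper bound. Under the nearest point rule the problem is PSPACE-complete, for standard rounding and $h$ in unary. By contrast, the rounding itself can be computed in polynomial time (cf. Rote and Zachariasen (2007)).

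Earlier work on the algorithm gives sufficient conditions for success, and empirical evidence. Following a conjecture of Balinski and Pukelsheim (2006), Oelbermann (2016) proved that it is effective when there are not too many ties. Maier, Zachariassen, and Zachariasen (2010) studied it on election data. Dlask and Werner (2020) give a class of linear programs whose interior coordinatewise minima are global. We know of no earlier hardness result for alternating scaling.

The hardness of predicting an algorithm has been studied for the simplex method by Fearnley and Savani (2015) and Disser and Skutella (2019). Balaji et al. (2019) proved that finite-horizon value iteration is EXP-complete. Our Lemma 4.1(b) is a variant of their result and borrows their replacement of sums by averages, as well as the stack encoding of Siegelmann and Sontag (1995). That symmetric interactions can carry a directed computation is known for Hopfield nets (cf. Orponen (1996)). The work specific to our problem is to carry out such a computation by exact ascent on (1.1), and to turn its outcome into the optimality or nonoptimality of the final point.

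Section 2 bounds the error. Section 3 translates networks into vote matrices. Section 4 provides hard problems about circuits, and Section 5 builds a network from a circuit. The lower bounds are proved in Section 6, and membership in PSPACE in Section 7.

## 2 The error at a critical point

Call $(\alpha,\beta)$ *critical* if $\alpha$ maximizes $G(\cdot,\beta)$ and $\beta$ maximizes $G(\alpha,\cdot)$. A run can come to rest only at a critical point.

**Theorem 2.1** *Every critical point has error at most $\min\{k\ell/2,\,2h\}$.*

**Proof.** The thresholds of a cell increase strictly, so each cell admits one compatible value or two consecutive ones. The one-sided derivatives of $G$ in $\alpha_i$ are $r_i$ minus the smallest and the largest compatible sum of row $i$. Hence there is a compatible matrix $x$ with correct row sums. Likewise there is a compatible $\tilde x$ with correct column sums. Choose $x$ so as to minimize $D=\sum_j(x_{+,j}-c_j)^+$. Then $\delta\le 2D\le 2h$.

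Write $j\to j'$ if, in some row $i$, the entry $x_{i,j}$ can be lowered and $x_{i,j'}$ can be raised without losing compatibility. Let $J$ consist of the columns with $x_{+,j}>c_j$ and all columns reachable from them. No column in $J$ has $x_{+,j}<c_j$, since otherwise transfers along a shortest path would reduce $D$. Therefore
$$D=\sum_{j\in J}\sum_i (x_{i,j}-\tilde x_{i,j})=\sum_{j\notin J}\sum_i(\tilde x_{i,j}-x_{i,j}).$$
Let $I$ be the set of rows having an entry in $J$ that can be lowered. In the first sum, only rows in $I$ contribute positive terms. In the second sum, only rows outside $I$ do so, by the definition of $J$. Each term is at most $1$. Thus
$$D^2\le |I|\,|J|\,(k-|I|)(\ell-|J|)\le (k\ell/4)^2 . \qquad\square$$

## 3 Networks and vote matrices

A *network* has a set $V=V_1\cup V_2$ of *row nodes* and *column nodes*, and arcs $e=(v,v')$ that join nodes of different classes. Each arc has an *offset* $d_e\in\{0,1\}$ and a positive integer *capacity* $\kappa_e$. Each node has an integer *supply* $b_v$, and $\sum_v b_v=0$. For $u\in\mathbb R^V$ put
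$$H(u)=\sum_{e=(v,v')}\kappa_e\,(u_v-u_{v'}-d_e)^+-\sum_v b_vu_v . \tag{3.1}$$
We think of $u_v$ as the height of $v$. An arc is *slack*, *tight*, or *violated* according as $u_v-u_{v'}-d_e$ is negative, zero, or positive.

Suppose that no arc is violated at $u$, and that there is a flow $0\le\xi_e\le\kappa_e$, carried by tight arcs, with net outflow $b_v$ at each node $v$. Then $u$ minimizes $H$, since for every $\tilde u$
$$H(\tilde u)\ \ge\ \sum_{e=(v,v')}\xi_e(\tilde u_v-\tilde u_{v'}-d_e)-\sum_vb_v\tilde u_v\ =\ -\sum_e\xi_ed_e\ =\ H(u). \tag{3.2}$$

The *network run* from a point $u^0$ minimizes $H$ alternately over the row nodes and the column nodes. It begins with the row nodes and always selects midpoints. We write $u^t$ for the point after $t$ sweeps.

Positive integers $n_v$ are called *multiplicities* if they satisfy two conditions:

- $n_v$ divides $b_v$ and the capacity of every arc at $v$;
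- the arcs between any two nodes $v,v'$ have total capacity at most $n_vn_{v'}$.

Fix an odd integer $\gamma\ge3$ such that $\Gamma=1+1/\gamma$ satisfies $\Gamma^6\le s(2)/s(1)$. For a rational number $q$ with $1<q\le\Gamma$, define $\sigma\ge1$ by $q^\sigma=\Gamma$.

**Lemma 3.1** *Let a network with multiplicities be given, and let $u^0\in[-\sigma,\sigma]^V$ be such that all $q^{u^0_v}$ are rational. Assume that every interval of minimizers met by the network run is nonempty and contained in $[-2\sigma,2\sigma]$. Then there are an instance with positive integer votes and*
$$k=\sum_{v\in V_1}n_v,\qquad \ell=\sum_{v\in V_2}n_v,\qquad h=\sum_{v\in V_2}\Big(\sum_{e\text{ leaving }v}\kappa_e-b_v\Big),$$
*and an affine map $\Phi$ from $\mathbb R^V$ to its dual points, with the following properties.*

(a) *From the first half-step on, alternating scaling with the midpoint rule produces the image under $\Phi$ of the network run. If all minimizers in the network run are unique, then so are all maximizers in alternating scaling.*

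(b) *If $u\in[-2\sigma,2\sigma]^V$ minimizes $H$, then $\Phi(u)$ maximizes $G$.*

(c) *If $u\in[-2\sigma,2\sigma]^V$ and all arcs between a set $S\subseteq V$ and its complement are slack at $u$, then $\delta(\Phi(u))\ge2\,\big|\sum_{v\in S}b_v\big|$.*

*The instance is computable in time polynomial in $k+\ell$ and the bit lengths of $q$ and the $q^{u_v^0}$.*

**Proof. 1. The instance.** Replace each row node $v$ by $n_v$ rows and each column node $v'$ by $n_{v'}$ columns, called its *copies*. Classify the cells $(i,j)$ of the block belonging to $v,v'$ by the residue of $i-j$ modulo $\gcd(n_v,n_{v'})$. Each class has $\operatorname{lcm}(n_v,n_{v'})$ cells, spread evenly over the rows and the columns of the block. By the conditions on the multiplicities, we can assign to the arcs $e$ between $v$ and $v'$ disjoint unions of classes, with $\kappa_e$ cells for arc $e$.

For a cell assigned to $e$, put $d_{i,j}=d_e$ if $e$ leaves the row node, and $d_{i,j}=-d_e$ if it leaves the column node. For an unassigned cell put $d_{i,j}=5\sigma$. For copies $i$ of $v$ and $j$ of $v'$ define
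$$w_{i,j}=C\,q^{\,u^0_v-u^0_{v'}-d_{i,j}},$$
where $C$ is a common denominator of these rational powers of $q$.

Let $a_i$ and $a'_j$ count the cells in row $i$ and column $j$ that are assigned to arcs leaving column nodes. Put
$$r_i=a_i+b_v/n_v,\qquad c_j=a'_j-b_{v'}/n_{v'} .$$
These are integers, and both families have sum $h$. The slope of $H$ in $u_v$ near $-\infty$ is $-n_vr_i$, and its slope in $u_{v'}$ near $+\infty$ is $n_{v'}c_j$. Since the sets of minimizers are nonempty and bounded, $r_i$ and $c_j$ are positive.

**2. The dual function.** With $\theta=\log q$, introduce coordinates $U$ by
$$\alpha_i=\log\frac{s(1)}{C}+\theta\,(U_i-u_v^0),\qquad \beta_j=-\theta\,(U_j-u^0_{v'}).$$
Let $\Phi(u)$ be the point at which every copy has the height of its node. We have
$$\alpha_i+\beta_j-\Delta_{i,j}(1)=\theta\,(U_i-U_j-d_{i,j}),\qquad \Delta_{i,j}(2)-\Delta_{i,j}(1)\ge6\sigma\theta .$$
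Consider the open set $\Omega$ on which $|U_i-U_j|<5\sigma$ for all $i,j$. There, only the first thresholds of assigned cells contribute to (1.1). Apply the identity $z^+=(-z)^++z$ to the cells of arcs leaving column nodes. We find that on $\Omega$, up to an additive constant, $-G/\theta$ equals
$$\widetilde H(U)=\sum_{e}\ \sum_{\text{cells of }e}(U_{\rm tail}-U_{\rm head}-d_e)^+-\sum_v\frac{b_v}{n_v}\sum_{\text{copies of }v}U_{\rm copy}.$$
Here tail and head denote the row and the column of the cell, in the order given by $e$.

**3. Proof of (a).** The first half-step does not depend on the initial $\alpha$, and $\beta=0$ corresponds to $u^0$. Suppose that the class held fixed in a half-step corresponds to a point of the network run. As a function of one copy of $v$ in the other class, $\widetilde H$ equals $H/n_v$ as a function of $u_v$, up to a constant. For heights in $(-3\sigma,3\sigma)$ the same therefore holds for $-G/\theta$. This open interval contains the interval of minimizers of $H$. By convexity the two intervals of minimizers coincide, and (a) follows by induction.

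**4. Proof of (b).** Let $\bar u_v$ be the mean height of the copies of $v$. The cells of each arc are spread evenly, so Jensen's inequality gives $\widetilde H(U)\ge H(\bar u)$, with equality if all copies of each node agree. Hence $\Phi(u)$ minimizes $\widetilde H$. It lies in $\Omega$, so it is a local maximizer of $G$, and thus a global one.

**5. Proof of (c).** Let $x$ be compatible with $\Phi(u)$. Its entries are $0$ or $1$, and they vanish on unassigned cells. Send from tail to head of an assigned cell the flow $x_{i,j}$ if the tail is the row, and $1-x_{i,j}$ otherwise. Cells of slack arcs carry no flow.

For a copy of $v$, the difference between $b_v/n_v$ and its net outflow equals $r_i-x_{i,+}$ if the copy is row $i$, and $x_{+,j}-c_j$ if it is column $j$. These differences add up to $\sum_{v\in S}b_v$ over the copies of $S$, and to the negative of this number over the other copies. This proves (c). □

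## 4 Circuits

A *circuit* consists of nonempty finite sets $A_1$ and $A_2$ of *gates*. Each gate $v$ has a nonempty set $\mathrm{In}(v)$ of inputs in the other class. The gates in $A_1$ are *min gates*. A gate in $A_2$ is either a *max gate*, or a *mean gate* with exactly two inputs.

Initial values $y^0_o\in\{0,\frac12,1\}$ are given for $o\in A_2$. For $t\ge1$, the value $y^t_a$ of $a\in A_1$ is the minimum of the values $y^{t-1}_o$ of its inputs. The value $y^t_o$ of $o\in A_2$ is the maximum or the arithmetic mean of the values $y_a^t$ of its inputs. All values lie in $[0,1]$. One gate $o^*\in A_2$ is the *output*, and its value is denoted by $y^t_*$.

**Lemma 4.1** *Let $L$ be a language.*

(a) *If $L\in\mathrm{PSPACE}$, one can compute from a word $\omega$, in polynomial time, a circuit without mean gates and a binary integer $T$ such that for all $t\ge T$: $y_*^t=1$ if $\omega\in L$, and $y_*^t=0$ otherwise.*

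(b) *If $L\in\mathrm{EXP}$, one can compute from $\omega$, in polynomial time, a circuit and a binary integer $T$ such that for all $t\ge T$: $y_*^t=\frac12$ if $\omega\in L$, and $y_*^t<\frac12$ otherwise.*

**Proof.** (a) We use the standard tableau. Take a deterministic one-tape machine that decides $L$ in polynomial space. Let $T$ be an exponential bound on its running time, and let it repeat its halting configuration forever. A configuration is a string of polynomial length in which one symbol also records the state and marks the head. We may assume that a fixed symbol in the first position signals acceptance.

Introduce a max gate for each pair of a position and a symbol, with value $1$ if the symbol is at that position and $0$ otherwise. For each position and each possible content of that position and its neighbours, introduce a min gate that tests for this content. Feed it into the max gate of the resulting new symbol. A max gate left without inputs is fed by the minimum of all gates of the first position, which is always $0$. The output is the gate signalling acceptance.

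(b) Take a deterministic machine with a two-way infinite tape over $\{0,1\}$, initially filled with zeros, and with $\omega$ built into its finite control. It can be chosen to have polynomially many states and an absorbing accepting state, which it enters if and only if $\omega\in L$, and then within an exponential number $T'$ of steps.

Each half of the tape, with bits $a_1,a_2,\dots$ counted from the head, is stored in a register as $X=\sum_i2a_i4^{-i}\in[0,\frac23]$. Then $a_1=\min\{1,\max\{0,4X-1\}\}$. Removing this bit gives $4X-2a_1$, and prepending a bit $a$ gives $(X+2a)/4$. The state is stored in registers with values $0$ and $1$. Conjunctions are minima, and a case distinction is a sum of terms $\min\{\text{bit},X\}$.

Thus one step of the machine is performed by a straight-line program of polynomial length $D$. Each instruction overwrites one register by the sum, difference, minimum, or maximum of two registers, or by half of one register. Two registers permanently hold $0$ and $1$. The last instruction, and no other, writes to a register $X_*$. It sets $X_*$ to $0$ in the accepting state and to $-1$ otherwise. Initially $X_*=-1$, and all other registers hold $0$ or $1$.

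The circuit has $D$ layers, indexed modulo $D$. Every layer contains two gates $X^+,X^-\in A_2$ for each register $X$. We say that a layer *represents* the registers at scale $\lambda>0$ if these gates have the values $(1\pm\lambda X)/2$. Layer $j$ is wired to layer $j-1$ according to the $j$-th instruction:

- For $X\leftarrow\min\{Y,Z\}$, take $X^+=\min\{Y^+,Z^+\}$ and $X^-=\max\{Y^-,Z^-\}$, and copy the other registers. A maximum is treated symmetrically.
- For $X\leftarrow Y/2$, let $X^\pm$ be the mean of $Y^\pm$ and a gate of the zero register, and copy the other registers.
- For $X\leftarrow Y+Z$, let $X^\pm$ be the mean of $Y^\pm$ and $Z^\pm$. For a difference use $Z^\mp$. Average every other register with the zero register.

Each assignment takes one time step, with gates having a single input inserted where needed. The first two cases preserve the scale, and the third halves it.

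At time $0$, let layer $0$ represent the initial registers at scale $1$, and give all other gates the value $\frac12$. At time $t$, layer $t$ then represents the registers after $t$ instructions, while all other layers hold $\frac12$. Let the output copy the minimum of the $D$ gates $X_*^+$. The assertion holds with $T=DT'+1$. □

## 5 The network of a circuit

The idea of the construction is as follows. The gates rise by one unit per sweep and carry the values of the circuit on top of this drift. A probe $P_1$ follows the output gate and is followed by a node $P_2$ with a very large supply. A pair $Z_1,Z_2$ descends from above and eventually blocks the probe, at a height that depends on the output. A pair $B_1,B_2$ remains at height $0$. The large supply can be discharged only if the probe gets to that height.

Let a circuit and $T$ be given. For an integer $\tau\ge2$, to be chosen later, put
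$$K=4|A_1||A_2|,\qquad n_0=2K\tau,\qquad m=2K\tau^2 .$$
The row nodes are $A_1\cup\{P_1,Z_1,B_1\}$ and the column nodes are $A_2\cup\{P_2,Z_2,B_2\}$. There are two variants of the network, and variant II has one more column node $M$. In the following table $a\in A_1$ and $o\in A_2$.

| arcs | offset | capacity divided by $m$ |
|---|---|---|
| $(o,a)$ for $a\in\mathrm{In}(o)$ | 0 | $2$ |
| $(a,o)$ for $o\in \mathrm{In}(a)$ | 1 | $K$ |
| $(a,B_2)$ for all $a$, and $(Z_1,Z_2)$ | 1 | $K$ |
| $(P_1,o^*)$, $(Z_2,Z_1)$, $(B_1,B_2)$ | 0 | $K$ |
| $(P_2,P_1)$, $(P_1,B_2)$, $(B_2,B_1)$ | 0 | $m-K$ |
| variant I only: $(P_1,Z_2)$ | 0 | $K$ |
| variant II only: $(P_1,M)$, $(M,Z_1)$ | 0 | $K$ |

The supplies, divided by $m$, are as follows. Here $g$ is the sum of the first three entries over all gates.

| min gate | max gate $o$ | mean gate | $P_1$ | $P_2$ | $Z_1,Z_2,B_2$ | $M$ | $B_1$ |
|---|---|---|---|---|---|---|---|
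| $1$ | $2\lvert\mathrm{In}(o)\rvert-1$ | $2$ | $1$ | $m-2K$ | $-1$ | $0$ | $-(m-2K+g-2)$ |

The supplies add up to zero, and
$$g<K,\qquad 1+2|A_2|<K,\qquad m\ge 8K. \tag{5.1}$$

Give $P_1,P_2,B_1,B_2$ multiplicity $m$, and all other nodes multiplicity $n_0$. The divisibility condition holds since $n_0$ divides $m$. Between two nodes of multiplicity $m$ the total capacity is at most $m^2$, and between any other two it is at most $2Km=n_0^2$. The formulas in Lemma 3.1 give
$$2m\le k,\ell\le m\,(2+K/\tau),\qquad h\le m\,(m+3K). \tag{5.2}$$

Let $N$ be the least power of $2$ with $N\ge4\gamma(T+2)$, and put $q=(1+1/N)^2$. Then $\sigma\ge N/(4\gamma)\ge T+2$. Moreover, $\sigma$ is not an integer, because in lowest terms the positive integer powers of $q$ have even denominators, whereas $\Gamma$ has an odd one.

To shorten the notation, the name of a node other than a gate also stands for its height. The initial point is
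$$u^0_a=P_1^0=P_2^0=-\sigma,\qquad u^0_o=-\sigma+y^0_o,\qquad B_1^0=B_2^0=M^0=0,$$
with $Z_1^0=Z_2^0=\sigma$ in variant I and $Z_1^0=Z_2^0=\sigma-\frac12$ in variant II. Since $q^\sigma$ and $q^{1/2}$ are rational, all $q^{u^0_v}$ are rational, and their bit length is polynomial in $\log T$.

Call the arcs $(o,a)$ *soft* and all others *hard*. A point is *admissible* if it violates no hard arc. The initial point is admissible.

**Lemma 5.1** *Let $u$ be admissible, and minimize $H$ over the height of a single node $v$.*

(i) *If $v\in A_1\cup\{P_1,P_2\}$, the unique minimizer is the minimum of $u_{v'}+d_e$ over the arcs $e=(v,v')$. It is at least $u_v$.*

(ii) *If $v\in\{Z_1,Z_2,B_1,B_2\}$, the unique minimizer is the maximum of $u_{v'}-d_e$ over the arcs $e=(v',v)$. It is at most $u_v$.*

(iii) *If $v=M$, the minimizers form the interval $[P_1,Z_1]$.*

(iv) *Let $v\in A_2$ and $u_v\le u_a$ for all $a\in\mathrm{In}(v)$. For a max gate, the unique minimizer is the greatest height of an input. For a mean gate, the minimizers form the interval between the heights of the two inputs.*

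*In each case, moving $v$ to a minimizer preserves admissibility.*

**Proof.** Away from breakpoints, the slope of $H$ in $u_v$ is the capacity of the violated arcs leaving $v$, minus the capacity of the violated arcs entering $v$, minus $b_v$. We measure it in units of $m$.

(i) All arcs leaving $v$ are hard, so the stated value is at least $u_v$. Below it, none of these arcs is violated, and the slope is negative because $b_v>0$. Above it, at least one of them is violated, while no hard arc entering $v$ is. The slope there is at least $K-2|A_2|-1$ for a min gate, $K-1$ for $P_1$, and $K$ for $P_2$. These numbers are positive.

(ii) The argument is symmetric. No soft arc meets $v$, the supply $b_v$ is negative, and by (5.1) every arc entering $v$ has capacity greater than $|b_v|$.

(iii) This is immediate from $b_M=0$ and $P_1\le M\le Z_1$.

(iv) Below $u_v$ the slope is negative. Above $u_v$ no entering arc is violated, since these arcs are hard. If $p$ inputs lie below the current height, the slope is $2p-(2|\mathrm{In}(v)|-1)$ for a max gate and $2p-2$ for a mean gate. This gives the minimizers.

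In each case the stated minimizers violate no hard arc at $v$. □

**Lemma 5.2** *The network run is admissible throughout, and all its intervals of minimizers lie in $[-2\sigma,2\sigma]$. In variant I without mean gates they are single points. For all $t\ge1$ we have $B_1^t=B_2^t=0$ and $P_2^t=P_1^t$. Every gate $v$ satisfies*
$$u_v^t=t-\sigma+y_v^t\ \ \text{ if } t\le\sigma,\qquad u_v^t>0\ \ \text{ if } t>\sigma,\qquad u_v^t=1\ \ \text{ if } t\ge\sigma+1. \tag{5.3}$$

**Proof.** Nodes of the same class are not adjacent, so Lemma 5.1 can be applied to them one at a time. We show by induction that the run is admissible, that $B_1=B_2=0$, and that all gates satisfy
$$\min\{t-\sigma,1\}\le u_v^t\le\min\{t+1-\sigma,1\}. \tag{5.4}$$

By Lemma 5.1(ii) and admissibility, $B_1$ and $B_2$ do not move. By Lemma 5.1(i),
$$u_a^t=\min\Big\{1+\min_{o\in\mathrm{In}(a)}u_o^{t-1},\ 1\Big\},$$
which gives (5.4) for $a\in A_1$. It follows that $u_o^{t-1}\le\min\{t-\sigma,1\}\le u_a^t$ for all $o\in A_2$ and $a\in A_1$. So Lemma 5.1(iv) applies, and $u_o^t$ is the maximum or the mean of the heights of its inputs. This completes the induction.

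For $t\le\sigma$ the cap at height $1$ has no effect, which gives the first formula in (5.3). The other two follow from (5.4). The only arc leaving $P_2$ is $(P_2,P_1)$, whence $P_2^t=P_1^t$.

The gates and $P_1,P_2$ never descend and stay in $[-\sigma,1]$. The nodes $Z_1,Z_2$ never rise, and admissibility keeps them at or above $P_1-1$. Finally, the interval for $M$ is $[P_1,Z_1]$. Hence all intervals lie in $[-\sigma-1,\sigma]$. The uniqueness claim is contained in Lemma 5.1. □

Thus Lemma 3.1 applies and turns the network into an instance of biproportional rounding.

**Lemma 5.3** *Suppose that the network run comes to rest at a point $u$ with $P_1=P_2=Z_1=-\eta$, where $\eta\ge0$. Suppose also that $Z_2=-\eta$ in variant I, and that $M=-\eta$ and $Z_2=-\eta-1$ in variant II. Then $\delta(\Phi(u))=0$ if $\eta=0$, and $\delta(\Phi(u))\ge2m(m-3K)$ if $\eta>0$.*

**Proof.** By (5.3), all gates are at height $1$.

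Let $\eta=0$. No arc is violated, and we exhibit a flow on tight arcs, in units of $m$.

- Each gate in $A_2$ sends its supply along its soft arcs.
- Each min gate passes on its supply and its inflow, together at most $1+2|A_2|$, to $B_2$. In this way $B_2$ receives $g$ units.
- The node $P_2$ sends $m-2K$ units to $P_1$.
- From $P_1$, two units go to $Z_1$ and $Z_2$, one to each. They use the path $P_1,Z_2,Z_1$ in variant I and the path $P_1,M,Z_1,Z_2$ in variant II.
- The remaining $m-2K-1$ units go from $P_1$ to $B_2$, which sends $m-2K+g-2$ units to $B_1$.

By (5.1) the capacities suffice. So $u$ minimizes $H$ by (3.2), and Lemma 3.1(b) applies.

Let $\eta>0$. Let $S$ consist of $P_1,P_2,Z_1,Z_2$ and, in variant II, of $M$. The only arcs between $S$ and its complement are $(P_1,o^*)$ and $(P_1,B_2)$, and both are slack. The supply of $S$ is $m(m-2K-1)\ge m(m-3K)$. Now apply Lemma 3.1(c). □

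## 6 The lower bounds

Fix $\varepsilon>0$. By (5.2), choosing $\tau$ as a sufficiently large constant multiple of $K$ ensures that
$$2m(m-3K)\ \ge\ \max\big\{(\tfrac12-\varepsilon)\,k\ell,\ (2-\varepsilon)\,h\big\}. \tag{6.1}$$
With this choice the instance is computable in polynomial time from the circuit and $T$, and $h\le k\ell$. We write $u_*^t$ for the height of the output gate.

**Theorem 6.1** *Fix a pervious rounding law, $\varepsilon>0$, and $L\in\mathrm{PSPACE}$. From a word $\omega$ one can compute in polynomial time an instance with positive integer votes and $h\le k\ell$ such that:*

(i) *Every half-step of alternating scaling has a unique maximizer, and the run comes to rest.*

(ii) *If $\omega\in L$, the final point is optimal.*

(iii) *If $\omega\notin L$, the final point has error at least $\max\{(\frac12-\varepsilon)k\ell,\ (2-\varepsilon)h\}$.*

*In particular, under every rule it is PSPACE-hard to decide whether alternating scaling succeeds.*

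**Proof.** Apply variant I to the circuit of Lemma 4.1(a). The maximizers are unique by Lemmas 5.2 and 3.1(a). By Lemma 5.1,
$$P_1^{t+1}=\min\{u_*^t,\,Z_2^t,\,0\},\qquad Z_1^{t+1}=Z_2^t,\qquad Z_2^{t+1}=\max\{P_1^{t+1},\,Z_2^t-1\}.$$
Write $\sigma=n+f$ with an integer $n\ge T$ and $0<f<1$. Since $P_1\le0$, we have $Z_2^t=\sigma-t$ for $t\le n$. By (5.3), $u_*^n=y_*^n-f$. Hence
$$P_1^{n+1}=\min\{y_*^n-f,\,0\},\qquad Z_2^{n+1}=\max\{P_1^{n+1},\,f-1\}=-\eta,$$
where $\eta=0$ if $\omega\in L$, and $\eta=\min\{f,1-f\}>0$ otherwise.

For $t>n$ we have $u_*^t>0$. So from sweep $n+2$ on, $P_1,P_2,Z_1,Z_2$ all have height $-\eta$, and the run is at rest. Lemma 5.3 and (6.1) give (ii) and (iii). As $G$ never decreases along a run, no earlier iterate is optimal in case (iii). □

Comparison with Theorem 2.1 shows that neither $k\ell/2$ nor $2h$ can be improved by a constant factor, under any rule.

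For the circuits of Lemma 4.1(b), the two possible outputs may differ by a doubly exponentially small amount. The node $M$ preserves such a difference by cancelling the rising and the falling drift exactly.

**Theorem 6.2** *Fix a pervious rounding law, $\varepsilon>0$, and $L\in\mathrm{EXP}$. From a word $\omega$ one can compute in polynomial time an instance with positive integer votes and $h\le k\ell$ on which alternating scaling with the midpoint rule comes to rest, and for which* (ii) *and* (iii) *of Theorem 6.1 hold.*

*In particular, deciding success under the midpoint rule is EXP-hard, and it cannot be done in polynomial time.*

**Proof.** Apply variant II to the circuit of Lemma 4.1(b). By Lemma 5.1,
$$P_1^{t+1}=\min\{u_*^t,\,M^t,\,0\},\qquad Z_1^{t+1}=\max\{Z_2^t,\,M^t\},$$
$$M^{t+1}=\tfrac12\,(P_1^{t+1}+Z_1^{t+1}),\qquad Z_2^{t+1}=Z_1^{t+1}-1 .$$
Put $\zeta_t=\sigma-\frac12-t$. By (5.3),
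$$u_*^t=-\zeta_t+y_*^t-\tfrac12\qquad(0\le t\le\sigma). \tag{6.2}$$

**1. The first $T+1$ sweeps.** Let $t\le T$, so that $\zeta_t\ge1$. Suppose that $Z_2^t=\zeta_t$ and $|M^t|\le\frac14$, as is true for $t=0$. Then $P_1^{t+1}=u_*^t\le-\frac12$ and $Z_1^{t+1}=\zeta_t$. Hence $M^{t+1}=\frac12(y_*^t-\frac12)$ and $Z_2^{t+1}=\zeta_{t+1}$. By induction,
$$Z_1^{T+1}=\zeta_T,\qquad M^{T+1}=\tfrac12\,(y_*^T-\tfrac12).$$

**2. The case $\omega\in L$.** Here $M^{T+1}=0$. Suppose that $M^{T+1}=\dots=M^t=0$. Then $Z_1^{t+1}=\max\{\zeta_t,0\}$. Also $P_1^{t+1}=\min\{-\zeta_t,0\}$: for $t\le\sigma$ this follows from (6.2), and for $t>\sigma$ both $u_*^t$ and $-\zeta_t$ are positive. Thus $M^{t+1}=0$. The run therefore comes to rest as in Lemma 5.3, with $\eta=0$.

**3. The case $\omega\notin L$.** Here $M^{T+1}<0$. Suppose that $M^{T+1},\dots,M^t$ are negative.

If $Z_1^{t'+1}=M^{t'}$ for some $T<t'\le t$, then $Z_1$ is negative from that sweep on, because it never rises. Hence $M^{t+1}\le Z_1^{t+1}<0$.

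Otherwise $Z_1^{t+1}=\zeta_t$. For $t\le\sigma$, formula (6.2) gives $P_1^{t+1}\le u_*^t<-\zeta_t$, so $M^{t+1}<0$. For $t>\sigma$ we have $M^{t+1}\le\zeta_t<0$.

Thus $M^t<0$ for all $t>T$. For $t>\sigma$ it follows that $P_1^{t+1}=M^t$. The height $Z_1$ is bounded below, and it drops by $1$ whenever $Z_1^{t+1}\ne M^t$. So there is a $t>\sigma$ with $P_1^{t+1}=M^t=Z_1^{t+1}$, and these three nodes do not move again. The run comes to rest as in Lemma 5.3, with $\eta>0$.

Lemma 5.3 and (6.1) now give (ii) and (iii). The last assertion follows from $\mathrm P\ne\mathrm{EXP}$ (Hartmanis and Stearns (1965)). □

**Remark.** In Theorem 6.1, words of the same length lead to the same network and differ only in the initial heights $u_o^0$. Their vote matrices thus differ only by a scaling of the columns, and they have the same biproportional roundings. So the hardness persists among instances with a common set of solutions.

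**Remark.** Each call of Oracle Y in Section 7 of GP changes the seat matrix along one path and lowers its marginal error by exactly $2$. Started at a stalling point with a best compatible matrix, the dual algorithm of GP therefore needs at most $k\ell/4$ calls. On the failing instances above it needs at least $(\frac14-\frac\varepsilon2)k\ell$ calls.

**Remark.** The instances are artificial and contain many exact ties, so they do not conflict with the positive results cited in Section 1. Our error bounds concern the marginals, not the value of $G$. We do not claim that the problem in Theorem 6.2 belongs to EXP.

## 7 The nearest point rule

Finally we show that the lower bound of Theorem 6.1 is attained by one rule. Assume that the signposts are rational and that $s(n)$ is computable in time polynomial in $n$, as for standard rounding, $s(n)=n-\frac12$. The input consists of positive integer votes in binary and of the marginals in unary.

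**Lemma 7.1** *Under these assumptions, alternating scaling with the nearest point rule comes to rest within $2^{p}$ half-steps, where $p$ is polynomial in the input length.*

**Proof.** Put $\nu=k+\ell$ and $U=(\alpha,-\beta)$. Regard the $E=k\ell(h+1)$ finite thresholds as the edges of a bipartite multigraph. The edge $e=(i,j,n)$ has the *gap* $U_i-U_j-\Delta_{i,j}(n)$.

The alternating sum of the gaps around a cycle does not depend on $U$. It is the logarithm of a rational number of polynomial bit length. Hence there is a $\rho\in(0,1]$, with $\log(1/\rho)$ polynomially bounded, such that each of these sums is zero or at least $\rho$ in absolute value.

Fix an iterate $U$. Among the $E+1$ numbers $\eta=\rho(8\nu)^{-j}$, $1\le j\le E+1$, choose one for which no absolute gap at $U$ lies in $(\eta,8\nu\eta]$. Call an edge *near* if its absolute gap at $U$ is at most $\eta$, and *far* otherwise.

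A cycle of near edges has alternating sum at most $\nu\eta<\rho$ in absolute value, so this sum is zero. Adjusting $U$ along a spanning forest of the near edges therefore gives a point $\bar U$ at which all near edges have gap zero, with $\|U-\bar U\|_\infty\le\nu\eta$.

Let $Q$ be the set of points $\tilde U$ such that each coordinate of $\tilde U-\bar U$ equals some coordinate of $U-\bar U$. Then $U\in Q$ and $|Q|\le\nu^\nu$. Every point of $Q$ is within $2\nu\eta$ of $U$ in the maximum norm, so on $Q$ the far edges have absolute gap greater than $4\nu\eta$.

Consider a half-step from a point of $Q$. A coordinate that moves ends at a breakpoint, where one of its edges has gap zero. If every moving coordinate ends at a near edge, the new point lies in $Q$. Otherwise some coordinate moves by more than $\eta$. Under the nearest point rule it passes only nonzero integer slopes of $G$, so $G$ gains more than $\eta$.

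Every half-step that changes the point increases $G$ strictly, and after two consecutive half-steps without change the run is at rest. Hence, within $2\nu^\nu+2$ half-steps after $U$, the run either comes to rest or gains at least $\rho(8\nu)^{-E-1}$.

By the duality theorem of GP, $\max G$ is a sum of distinct finite thresholds. The total gain from $G(0,0)$ is therefore at most twice the sum of the absolute values of all finite thresholds. The assertion follows. □

**Theorem 7.2** *Under the assumptions of this section, it is PSPACE-complete to decide whether alternating scaling with the nearest point rule succeeds.*

**Proof.** Hardness follows from Theorem 6.1, whose instances have $h\le k\ell$.

For membership we simulate the run until it is at rest. After $t$ half-steps, each coordinate is a signed sum of at most $t$ thresholds. By Lemma 7.1, its vector of integer coefficients can be stored in polynomial space.

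A half-step requires only comparisons of such sums. Each comparison amounts to comparing two products of integer powers with binary exponents. By repeated squaring, this reduces to deciding whether a straight-line program over $+,-,\times$ with constant $1$ computes a positive integer. That problem lies in the counting hierarchy, and hence in PSPACE (Allender et al. (2009)).

At the final point, the same comparisons give the compatible values of every cell, and a network flow computation decides whether $\delta=0$. Since $G$ never decreases, the run succeeds if and only if this is the case. □
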